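# Multivariate wavelet denoising using univariate denoisers: how many are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal with $p$ channels can be denoised by applying univariate denoisers to $m$ linear combinations of the channels and adding up the outputs. The minimax risk of such schemes is studied when at most $s$ of the $n$ wavelet coefficient vectors are nonzero and the noise is Gaussian, with known spatial covariance $\Sigma$ of eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. The denoisers are arbitrary, the combinations are nonrandom, and $n/s\to\infty$ with $p,m,\Sigma$ fixed. In units of $2s\log(n/s)$, every orthogonal change of basis gives the risk $\operatorname{tr}\Sigma$. An oblique one gains at most a factor $\pi/2$, and this constant is sharp. For $m\ge2p$ the risk is $\lambda_1+\sum_i\lambda_i/\log(4m/i)$, up to absolute constants. Hence, to come within a constant factor of the unrestricted minimax value $\lambda_1$, the number of denoisers must be at least exponential in $\operatorname{tr}\Sigma/\lambda_1$.

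*Keywords:* Multivariate denoising; Wavelets; Joint sparsity; Minimax risk; Ridge functions

## 1. Introduction

Two routes lead from univariate to multivariate wavelet denoising. The first shrinks each vector of coefficients as a whole (Downie and Silverman, 1998; Chaux et al., 2008). The second mixes the channels linearly and hands each mixture to a univariate method. The procedure of Aminghafari et al. (2006) takes the second route, mixing by the eigenvectors of the noise covariance. Its authors suggest that it works well because, after mixing, each singularity is seen in several components.

This paper asks how far that idea can go. If the mixtures, their number and the univariate methods are all free, how much can be gained from the fact that the channels share their singularities?

Earlier comparisons concern particular methods. Lounici et al. (2011) show that the Lasso can be inferior to the group Lasso, and Hel-Or and Ben-Artzi (2020) study the benefit of scalar shrinkage in redundant transforms. In approximation theory, Eldan and Shamir (2016) prove that a certain radial function requires exponentially many ridge functions. This gives no risk bound, since a good estimator need not be close to any prescribed function. Moreover, polynomially many ridge functions approximate a Lipschitz radial function to fixed accuracy on the unit ball (Safran et al., 2019). We know of no earlier risk bound covering all mixtures and all univariate methods.

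The model is
$$X=F+\varepsilon ,\tag{1}$$
where the matrices are $n\times p$ and the rows of $\varepsilon$ are independent $N(0,\Sigma)$. The covariance $\Sigma=V\Lambda V^T$ is known, with $V$ orthogonal, $\Lambda=\operatorname{diag}(\lambda_i)$ and $\lambda_1\ge\dots\ge\lambda_p>0$. Let $W$ be the orthogonal matrix of the discrete wavelet transform. The *maximal risk* of $\hat F$ is the supremum of $E\|\hat F-F\|^2$, in Frobenius norm, over all $F$ such that $WF$ has at most $s\ge1$ nonzero rows. This class models jumps or spikes occurring at the same times in all channels. Throughout, $p$, $m$ and $\Sigma$ are fixed, $n/s\to\infty$, and
$$L=2\log(n/s).$$

For $p=1$ the minimax risk is equivalent to $\lambda_1sL$ and is attained by thresholding (Donoho et al., 1992; Johnstone, 2019, Chapter 8). The same value holds for every $p$ when all estimators are allowed (Remark 1). It is our benchmark.

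There are two main sections. Section 2 bounds the risk of any scheme with nonrandom mixtures from below by the radius of a polytope, and deduces the exact constant for a change of basis (Proposition 3). Section 3 constructs a procedure using $m\ge2p$ mixtures and shows that it is optimal among such schemes, up to an absolute constant (Proposition 4).

## 2. Denoising using a change of basis

### 2.1. Procedures

Let $d_t(z)=\operatorname{sgn}(z)(|z|-t)_+$. With $\Sigma$ known, the procedure in Section 2 of Aminghafari et al. (2006) reads:

- *Step 1:* Compute $WXV$;
- *Step 2:* Apply $d_{t\sqrt{\lambda_i}}$ to its $i$th column;
- *Step 3:* Multiply by $W^T$ on the left and by $V^T$ on the right.

They take $t^2=2\log n$ and leave the approximation coefficients untouched. We threshold all rows and take
$$t^2=L+\sqrt L,$$
which is equivalent to $2\log n$ when $\log s=o(\log n)$.

More generally, a *scheme of order $m$* is an estimator
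$$\hat F=\sum_{a=1}^mT_a(Xu_a).\tag{2}$$
The *directions* $u_a\in\mathbb R^p\setminus\{0\}$ are nonrandom and the $T_a:\mathbb R^n\to\mathbb R^{n\times p}$ are arbitrary Borel maps. Both may depend on $n,s,\Sigma$. Each $T_a$ sees a whole univariate signal, so block thresholding, empirical Bayes rules and trained denoisers are all allowed. Let $R_m$ be the infimum of the maximal risk over schemes of order $m$.

To $u=(u_1,\dots,u_m)$ we attach the radius
$$\rho(u)=\sup\left\{|f|:\ f\in\mathbb R^p,\ |u_a\cdot f|\le(u_a^T\Sigma u_a)^{1/2}\text{ for all }a\right\}\in(0,\infty].\tag{3}$$

The proofs use the whitened matrix $Z=WXV\Lambda^{-1/2}$. Its rows $z_k$ are independent $N(\theta_k,I_p)$, at most $s$ of the $\theta_k$ are nonzero, and the loss is
$$\sum_k|\hat\theta_k-\theta_k|_\Lambda^2,\qquad |x|_\Lambda^2=\sum_i\lambda_ix_i^2 .$$
A scheme becomes a sum of functions of $Zv_1,\dots,Zv_m$, where $v_a$ is the unit vector along $\Lambda^{1/2}V^Tu_a$. In these coordinates
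$$\rho(u)=\sup_{x\in Q}|x|_\Lambda,\qquad Q=\{x:\ |v_a\cdot x|\le1\text{ for all }a\}.$$
The set $Q$ contains the closed unit ball $B$. A *ridge sum* with directions $v_a$ is a vector-valued map of the form $g(x)=\sum_ag_a(v_a\cdot x)$.

### 2.2. Theoretical results

#### 2.2.1. Risk computation

**Proposition 1.** *Let $g:\mathbb R^p\to\mathbb R^p$ be Borel, with $g=0$ on $B$ and $|g(x)-x|_\Lambda\le K$ for all $x$. Then the estimator $\hat\theta_k=t\,g(z_k/t)$ has maximal risk at most $(K^2+o(1))sL$. If $g$ is a ridge sum with $m$ Borel terms, this estimator is a scheme of order $m$.*

**Proof.** Since $|\hat\theta_k-z_k|_\Lambda\le Kt$, every row has risk at most $(Kt+\sqrt{\operatorname{tr}\Sigma})^2$. A row with $\theta_k=0$ has risk at most
$$(K+\sqrt{\lambda_1})^2\,E\left(|z_k|^2\mathbf 1_{|z_k|>t}\right)=O(t^pe^{-t^2/2})=o(s/n).$$
Summing over the rows gives the bound. The last assertion follows from (2). □

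#### 2.2.2. Lower bound

A good rule must nearly vanish on the ball where pure noise lies. The next lemma shows that a ridge sum is then forced to nearly vanish inside the whole circumscribed polytope. The bound is uniform in the directions. This matters because they may become almost parallel as $n$ grows.

The difference identity (4) is classical (see Pinkus, 2015). The sweeping argument is a discrete version of the one used for unique continuation by John (1949).

**Lemma 1.** *Let $0<\eta<1$ and $D\ge1$. There is an integer $A=A(m,\eta,D)$ with the following property. For any unit vectors $v_1,\dots,v_m$ and any $x^*\in(1-\eta)Q$ with $|x^*|\le D$, there are signs and points $x_1,\dots,x_{A'}\in B$, with $A'\le A$ and repetitions allowed, such that*
$$g(x^*)=\sum_{j=1}^{A'}\pm g(x_j)$$
*for every ridge sum $g$ with these directions.*

**Proof.** Put
$$\gamma=\frac{\eta}{2D},\qquad \ell=\frac{\eta\gamma^2}{2m},\qquad N=\lceil3D/\ell^2\rceil .$$
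For $0\le i\le N$, let $B_i$ be the closed ball with centre $c_i=(i/N)x^*$ and radius $r_i=1-(i/N)(1-\eta/2)$. Then $B_0=B$, $x^*\in B_N$ and $\eta/2\le r_i\le1$.

Take $x\in B_{i+1}\setminus B_i$. Write $x-c_i=d\nu$ with $|\nu|=1$ and $d>r_i$. From
$$r_{i+1}\ge\nu\cdot(x-c_{i+1})=d-\nu\cdot x^*/N$$
we obtain
$$\nu\cdot x^*>1-\eta/2,\qquad d^2\le(r_i+D/N)^2\le r_i^2+\ell^2 .$$

Let $h_a=\nu-(\nu\cdot v_a)v_a$. Since $|v_a\cdot x^*|\le1-\eta$, we have $h_a\cdot x^*\ge\eta/2$. Hence $\gamma\le|h_a|\le1$ and $h_a\cdot\nu=|h_a|^2\ge\gamma^2$.

For $S\subset\{1,\dots,m\}$, set $x_S=x-\ell\sum_{a\in S}h_a$. If $S$ is nonempty, then
$$|x_S-c_i|^2\le d^2-2d\ell|S|\gamma^2+\ell^2|S|^2\le d^2-\ell|S|(\eta\gamma^2-\ell m)\le d^2-\ell^2\le r_i^2,$$
so $x_S\in B_i$. Since $h_a\perp v_a$, the term $g_a$ takes the same value at $x_S$ and at $x_{S\cup\{a\}}$. Therefore
$$\sum_S(-1)^{|S|}g(x_S)=0.\tag{4}$$

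Thus each value of $g$ on $B_{i+1}$ is a signed sum of at most $2^m$ values on $B_i$, with points and signs not depending on $g$. Iterating gives the lemma with $A=2^{mN}$. □

**Proposition 2.** *Let $0<\kappa<\infty$. Consider schemes of order $m$ whose directions may vary with $n$ and $s$ but satisfy $\rho(u)^2\ge\kappa$. Their maximal risks $\mathcal R$ satisfy $\liminf\mathcal R/(sL)\ge\kappa$.*

**Proof.** Passing to a subsequence, we may assume $\mathcal R\le\kappa sL$. Fix $0<\eta<1/2$, and put $b=\lfloor n/s\rfloor$ and $\mu^2=2(1-2\eta)\log b$.

Since $Q$ is closed, convex and contains $0$, there is $x^*\in(1-\eta)Q$ with $|x^*|_\Lambda^2=(1-\eta)^2\kappa$. Apply Lemma 1 with $D=\max(1,\sqrt{\kappa/\lambda_p})$, and add the point $x_0=0$. The number $A$ does not depend on $n$ or $s$.

We use a variant of the independent blocks prior (Johnstone, 2019, Chapter 8). Take $s$ disjoint blocks of $b$ rows. In each block, independently, select one row uniformly. Give it the mean $\mu x^*$ with probability $1-\eta$, and the mean $\mu x_j$ with probability $\eta/(A'+1)$ for each $0\le j\le A'$. All other rows have mean zero.

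Let $I$ be uniform on these $sb$ rows. For $x\in\mathbb R^p$, let $G(x)$ be row $I$ of the estimate in the following experiment: row $I$ has mean $\mu x$, the rest of its block has mean zero, and the other blocks follow the prior. The same index, noise and other blocks are used for all $x$. Put
$$r(x)=E|G(x)-\mu x|_\Lambda^2 .$$
The Bayes risk is at most $\mathcal R$, so
$$\mathcal R\ge s(1-\eta)\,r(x^*),\qquad \mathcal R\ge\frac{s\eta}{A+1}\,r(x_j),\qquad \mathcal R\ge\frac{sb\eta}{A+1}\,r(0).\tag{5}$$
The first two inequalities count only the selected rows. The third counts all rows of the blocks that drew $j=0$. It follows that $r(x_j)=O(\mu^2)$ and $r(0)=O(\mu^2/b)$.

The law of $(I,Z)$ for $x=x_j$ has density $\exp(\mu x_j\cdot z_I-\mu^2|x_j|^2/2)$ with respect to its law for $x=0$. Under $x_j$, the logarithm of this density has mean at most $(1-2\eta)\log b$ and variance at most $\mu^2$. By Chebyshev's inequality, the density exceeds $b^{1-\eta}$ with probability $O(1/\log b)$. Splitting on this event and using the Cauchy–Schwarz inequality gives
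$$E|G(x_j)|_\Lambda\le\left(b^{1-\eta}r(0)\right)^{1/2}+O\left(\mu/\sqrt{\log b}\right)=o(\mu),$$
uniformly in $j$.

The signal $Zv_a$ depends on $x$ only through $v_a\cdot x$. So every realization of $G$ is a ridge sum, and Lemma 1 gives $E|G(x^*)|_\Lambda=o(\mu)$. Consequently
$$r(x^*)^{1/2}\ge\mu|x^*|_\Lambda-o(\mu).$$
The first inequality in (5) now yields
$$\liminf\mathcal R/(sL)\ge(1-\eta)^3(1-2\eta)\kappa .$$
Let $\eta\to0$. □

**Remark 1.** If $x^*=x_1=(1,0,\dots,0)$, Lemma 1 is not needed. The proof then applies to every estimator and gives the lower bound $\lambda_1$. Proposition 1 with $g(x)=x\mathbf 1_{|x|>1}$ matches it. So the unrestricted minimax risk is $(\lambda_1+o(1))sL$, a routine extension of the univariate result.

#### 2.2.3. The best change of basis

**Proposition 3.**

(i) *For a fixed basis $u$ of $\mathbb R^p$, the infimum of the maximal risk over schemes with directions $u$ is $(\rho(u)^2+o(1))sL$, and soft thresholding attains this value. For every orthonormal basis, $\rho(u)^2=\operatorname{tr}\Sigma$.*

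(ii) *We have $R_p/(sL)\to\rho_*^2=\inf_u\rho(u)^2$, the infimum being over all bases, and*
$$\frac2\pi\operatorname{tr}\Sigma\le\rho_*^2\le\operatorname{tr}\Sigma .\tag{6}$$
*The upper bound is an equality when $\Sigma$ is a multiple of the identity. No constant larger than $2/\pi$ is valid for all $p$ and $\Sigma$.*

The constant in (6) is that of the little Grothendieck inequality. We use the Gaussian sign argument of Rietz (1974), and an example modelled on the projection constant of Euclidean space (Grünbaum, 1960).

**Proof.** Let $U$ be the matrix with rows $v_a^T$, and let $g(x)=U^{-1}d_1(Ux)$, with $d_1$ applied to each entry. This is a ridge sum with $p$ terms. It vanishes on $Q$, and $x-g(x)\in Q$ for all $x$. Propositions 1 and 2 give the first assertion of (i). They also give the limit in (ii), since $p$ dependent directions have $\rho=\infty$.

For an orthonormal basis, the set in (3) is a rectangular box. Hence
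$$\rho(u)^2=\sum_au_a^T\Sigma u_a=\operatorname{tr}\Sigma .$$

For any basis, let $\xi\sim N(0,I_p)$ and $x=U^{-1}\operatorname{sgn}(U\xi)$, which lies in $Q$. Since $E(\operatorname{sgn}(v_a\cdot\xi)\,\xi)=\sqrt{2/\pi}\,v_a$, we have $E(x\xi^T)=\sqrt{2/\pi}\,I_p$. Thus $Ex_i^2\ge(Ex_i\xi_i)^2=2/\pi$ for each $i$, which proves (6).

If $\Sigma$ is a multiple of the identity, take instead $x=U^{-1}\sigma$, where $\sigma$ has independent random signs. Then
$$E|x|^2=\operatorname{tr}\left((U^TU)^{-1}\right)\ge p^2/\operatorname{tr}(U^TU)=p,$$
so $\rho_*^2=\operatorname{tr}\Sigma$.

It remains to show that $2/\pi$ is sharp. Fix $d$ and $\eta>0$. Let $\beta_d=d\,E|\omega_1|$, with $\omega$ uniform on the unit sphere of $\mathbb R^d$. Then $\beta_d^2/d\to2/\pi$ as $d\to\infty$.

Stack $N$ independent Haar orthogonal $d\times d$ matrices into a $p\times d$ matrix $M$, where $p=Nd$. Its rows are unit vectors and $M^TM=NI_d$. By the uniform law of large numbers, we can fix $N\ge2$ and a realization such that
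$$\|Mw\|_1\le N(\beta_d+\eta)\quad\text{for all unit vectors }w.$$
Let the columns of $M'$ be an orthonormal basis of the orthogonal complement of the range of $M$.

For $0<\delta<1$, take $\Sigma=\operatorname{diag}(I_d,\delta^4I_{p-d})$, and let the $u_a^T$ be the rows of $[M,\ \delta^{-1}M']$. Then $u_a^T\Sigma u_a\le1+\delta^2$. So each $f$ in (3) has the form $(N^{-1}M^Tc,\ \delta M'^Tc)$ with $\|c\|_\infty^2\le1+\delta^2$. Hence
$$\frac{\rho(u)^2}{\operatorname{tr}\Sigma}\le(1+\delta^2)\,\frac{(\beta_d+\eta)^2+\delta^2p}{d}.$$
Let $\delta\to0$, then $\eta\to0$, then $d\to\infty$. □

**Remark 2.** On this class, decorrelating the noise and denoising the original channels separately have the same first-order maximal risk. Better univariate denoisers cannot improve either. Both exceed the benchmark by exactly the factor $\operatorname{tr}\Sigma/\lambda_1$, the effective rank of the noise.

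### 2.3. Examples

The two covariance matrices simulated by Aminghafari et al. (2006) have trace $4$. Testing against the vectors $(1,1,1,1)$ and $(1,-1,1,-1)$, respectively, gives $\lambda_1\ge2.95$. For these matrices, Steps 1–3 are therefore asymptotically within a factor $1.36$ of the best of all estimators.

For $\Sigma=I_2$, the best change of basis has constant $2$, while the benchmark is $1$. A third denoiser gives exactly
$$R_3/(sL)\to4/3 .$$
Indeed, the six vectors $\pm v_a$ leave an angular gap of at least $\pi/3$. Its bisector shows that $\rho\ge2/\sqrt3$, and Proposition 2 applies. Conversely, take three directions at mutual angles $2\pi/3$ and
$$g(x)=\tfrac23\sum_a(v_a\cdot x)\mathbf 1_{|v_a\cdot x|>1}\,v_a .$$
Then $x-g(x)$ is either a point of the regular hexagon $Q$, or of the form $\frac23(cv_a+c'v_{a'})$ with $a\ne a'$ and $|c|,|c'|\le1$. Its norm is at most $2/\sqrt3$ in both cases, and Proposition 1 applies.

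## 3. Denoising using redundant directions

We first show that an average over exponentially many orthonormal bases can imitate vector thresholding. We then apply this device to groups of principal components of the noise, and prove that the resulting risk has the optimal order.

### 3.1. Vector thresholding from univariate rules

The construction combines two known ideas. One is plane wave inversion in odd dimension (John, 1955), used for shallow networks by Ongie et al. (2020). The other is random sampling of directions (Barron, 1992).

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that, for every $k\ge1$, some continuous ridge sum $g^{(k)}:\mathbb R^k\to\mathbb R^k$ with at most $C_0^k$ continuous terms vanishes on the unit ball and satisfies $|g^{(k)}(x)-x|\le2$ for all $x$. For $k=1$, one term suffices.*

**Proof.** For $k=1$, take $d_1$. The case of even $k$ follows from that of $k+1$ by restricting to a coordinate hyperplane, projecting the output and enlarging $C_0$. So let $k=2j+1\ge3$.

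Let $\omega$ be uniform on the unit sphere. Its first coordinate has density proportional to $(1-z^2)^{j-1}$. For an odd continuous function $q$, symmetry gives
$$k\,E\left(q(\omega\cdot x)\,\omega\right)=\psi(|x|)\,x/|x|,\qquad \psi(r)=k\,E(q(r\omega_1)\,\omega_1).$$
The substitution $w=r^2\omega_1^2$ shows that
$$r^{2j}\psi(r)=\Gamma_j\int_0^{r^2}q(\sqrt w)\,\frac{(r^2-w)^{j-1}}{(j-1)!}\,dw,\tag{7}$$
where $\Gamma_j$ does not depend on $q$. For $q(z)=z$ we have $\psi(r)=r$. Differentiating (7) $j$ times in $r^2$ then gives
$$\Gamma_j=(j+\tfrac12)(j-\tfrac12)\cdots\tfrac32\ge j!\,.$$

Let $\chi$ be the distribution function of one plus the mean of $k$ independent uniform variables on $[0,1]$. It equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$, and it is of class $C^{k-1}$. Each differentiation replaces one uniform convolution by $k$ times a difference. So $|\chi^{(i)}|\le(2k)^i$ for $i\le k-1$, and in particular for $i\le j+1$.

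Put $H(w)=w^{j+1/2}\chi(w)$, and define the odd function $q$ by
$$q(z)=H^{(j)}(z^2)/\Gamma_j,\qquad z\ge0 .$$
Then $q=0$ on $[-1,1]$ and $q(z)=z$ for $|z|\ge\sqrt2$. By (7) and Taylor's formula,
$$k\,E\left(q(\omega\cdot x)\,\omega\right)=\chi(|x|^2)\,x .\tag{8}$$

Leibniz's formula gives $|H^{(j+1)}|\le2^k(3k)^{j+1}$ on $[1,2]$, and $\Gamma_j\ge(j/e)^j\ge(k/(3e))^j$. Therefore $\zeta(z)=q(z)-z$, which is supported in $[-\sqrt2,\sqrt2]$, satisfies $\int|\zeta'|\le C_1^k$ for an absolute constant $C_1$.

Draw $N$ independent Haar orthonormal bases $(\omega_{l1},\dots,\omega_{lk})$ and set
$$g^{(k)}(x)=\frac1N\sum_{l,i}q(\omega_{li}\cdot x)\,\omega_{li}=x+\frac1N\sum_{l,i}\zeta(\omega_{li}\cdot x)\,\omega_{li}.$$
This ridge sum has $Nk$ terms and vanishes on the unit ball.

For fixed $i$, the vectors $\omega_{1i},\dots,\omega_{Ni}$ are independent and uniform. Let $\Delta_i$ be the largest difference between their empirical law and the uniform law, over all intersections of two open half-spaces. This class has Vapnik–Chervonenkis dimension $O(k)$. For a class of dimension $h$, the expected largest difference is $O(\sqrt{h/N})$ (Vershynin, 2018, Theorem 8.3.23). Thus $E\Delta_i\le C_2\sqrt{k/N}$, with $C_2$ absolute.

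For a unit vector $y$, write
$$\zeta(\omega\cdot x)\,(\omega\cdot y)=\int\zeta'(z)\mathbf 1_{\omega\cdot x>z}\,dz\ \left(\int_{-1}^1\mathbf 1_{\omega\cdot y>z'}\,dz'-1\right).$$
Together with (8), this gives
$$\sup_x\left|g^{(k)}(x)-\chi(|x|^2)x\right|\le3C_1^k\sum_{i=1}^k\Delta_i .$$
The right side has mean at most $1/2$ when $N=C_3^k$, for a large absolute integer $C_3$. Fix a realization for which it is at most $1/2$. Since $|\chi(|x|^2)x-x|\le\sqrt2$, the lemma follows. □

**Remark 3.** Soft thresholding cannot replace $q$. Suppose that $g(x)=\sum_ad_1(v_a\cdot x)w_a$ with $\sum_aw_av_a^T=I_p$. As $x\to\infty$ along a standard Gaussian direction $\xi$, the difference $x-g(x)$ tends to $\sum_a\operatorname{sgn}(v_a\cdot\xi)w_a$. The argument for (6) then gives
$$\sup_x|g(x)-x|_\Lambda^2\ge\frac2\pi\operatorname{tr}\Sigma,$$
however many directions are used.

### 3.2. General denoising procedure

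Let $m\ge2p$, and put
$$c_0=\frac1{2\log(2C_0)},\qquad k(i)=\max\left(1,\lfloor c_0\log(m/i)\rfloor\right).$$

- *Step 1:* Compute $Z=WXV\Lambda^{-1/2}$;
- *Step 2:* Cut $\{1,\dots,p\}$ into consecutive groups. A group starting at index $i$ has size $k(i)$, except that the last may be shorter;
- *Step 3:* In each row of $Z$, replace the subvector $z$ belonging to a group of size $k$ by $t\,g^{(k)}(z/t)$;
- *Step 4:* Invert the transformation of Step 1.

The largest groups, and so the most denoisers, go to the leading principal components of the noise.

### 3.3. Minimax risk

Define
$$\Phi_m(\Sigma)=\lambda_1+\sum_{i=1}^p\frac{\lambda_i}{\log(4m/i)} .$$

**Proposition 4.** *There is an absolute constant $C$ such that, for all fixed $p$, $\Sigma$ and $m\ge2p$, as $n/s\to\infty$,*
$$\frac15\,\Phi_m(\Sigma)\le\liminf\frac{R_m}{sL}\le\limsup\frac{R_m}{sL}\le C\,\Phi_m(\Sigma).\tag{9}$$
*The procedure of Section 3.2 attains the upper bound. The lower bound holds for all $m\ge p$.*

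The lower bound requires an estimate of $\rho(u)$. For $\Sigma=I_p$, that estimate follows from results of Bárány and Füredi (1988), Carl and Pajor (1988) and Gluskin (1989). To treat a general spectrum we use the random walk of Lovett and Meka (2015), in continuous time.

**Proof.** We first count the denoisers in the procedure. A group starting at $i$ uses one denoiser if $k(i)=1$. Otherwise $(2C_0)^{k(i)}\le\sqrt{m/i}$ and $2^{k(i)}\ge4$, so it uses at most $\frac14\sqrt{m/i}$. The total is at most
$$p+\tfrac14\sum_{i\le p}\sqrt{m/i}\le p+\tfrac12\sqrt{mp}\le m .$$

Let $g$ be the map acting as $g^{(k)}$ on each group, and let $1=i_1<i_2<\cdots$ be the first indices of the groups. Then $g=0$ on $B$ and
$$|g(x)-x|_\Lambda^2\le4\sum_l\lambda_{i_l}.$$
For $l\ge2$, $\lambda_{i_l}$ is at most the mean eigenvalue in the preceding group. Since $k(\cdot)$ is nonincreasing,
$$\sum_l\lambda_{i_l}\le\lambda_1+\sum_i\frac{\lambda_i}{k(i)} .$$
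Now $\max(1,\lfloor y\rfloor)\ge(1+y)/3$ for $y\ge0$, and $c_0\log4\le1$. Hence $k(i)\ge(c_0/3)\log(4m/i)$. Proposition 1 gives the upper bound in (9), with $C=12/c_0$.

For the lower bound, Proposition 2 reduces the task to showing that $\rho(u)^2\ge\Phi_m(\Sigma)/5$ for all $u_1,\dots,u_m$.

Let $\mathcal B$ be a standard Brownian motion in $\mathbb R^p$. Define $Y_0=0$ and $dY_\tau=\Pi_\tau\,d\mathcal B_\tau$, where $\Pi_\tau$ projects orthogonally onto the subspace orthogonal to all $v_a$ with $|v_a\cdot Y_\tau|=1$. A constraint that becomes tight stays tight. The process is therefore constructed through at most $m$ stopping times, and it remains in $Q$.

Let $N_\tau$ be the number of tight constraints. Each $v_a\cdot Y$ is a continuous martingale whose quadratic variation at time $\tau$ is at most $\tau$. The exponential martingale inequality gives
$$EN_\tau\le2m\,e^{-1/(2\tau)} .$$
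By Markov's inequality,
$$P(N_\tau<i)\ge\tfrac12\quad\text{for }\tau\le\tau_i=\frac1{2\log(4m/i)} .$$
Here $\tau_i<1$, because $i\le p\le m$.

The projection $I_p-\Pi_\tau$ has rank at most $N_\tau$, so $\operatorname{tr}(\Lambda\Pi_\tau)\ge\sum_{i>N_\tau}\lambda_i$. Itô's isometry yields
$$\rho(u)^2\ge E|Y_1|_\Lambda^2=\int_0^1E\operatorname{tr}(\Lambda\Pi_\tau)\,d\tau\ge\frac12\sum_i\lambda_i\tau_i=\frac14\sum_i\frac{\lambda_i}{\log(4m/i)} .$$
Finally, $\rho(u)^2\ge\lambda_1$ because $B\subset Q$. The two bounds together give $\Phi_m(\Sigma)\le5\rho(u)^2$. □

**Remark 4.** Write $r_\Sigma=\operatorname{tr}\Sigma/\lambda_1$. By (9), a scheme of order $m\ge p$ that is asymptotically within a factor $M$ of the unrestricted minimax risk must have
$$m\ge\tfrac14\exp\left(\frac{r_\Sigma}{5M}\right).$$
Conversely, $m=\lceil p\,e^{r_\Sigma}\rceil$ gives $\Phi_m\le2\lambda_1$, and so comes within the absolute factor $2C$.

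For $\Sigma=I_p$, Propositions 3 and 4 show that the constant has order $1+p/\log(4m/p)$ for all $m\ge p$. A number of denoisers polynomial in $p$ then gains at most a factor of order $\log p$ over denoising the channels separately.

## 4. Conclusion

For jointly sparse signals, and in the limit $n/s\to\infty$, decorrelation followed by soft thresholding is within a factor $\pi/2$ of every scheme made of $p$ univariate denoisers with nonrandom directions. Its gap to the unrestricted optimum is the effective rank of the noise. Further denoisers close that gap only at the logarithmic pace given by (9).

Three questions remain. First, Lemma 1 has a very large constant, and the results say nothing about the case where $p$ or $m$ grows with $n$. Second, for general $\Sigma$ and $p<m<2p$, we have only the lower bound in (9) and the upper bound $R_m\le R_p$. Third, directions chosen from the data, as in the final PCA step of Aminghafari et al. (2006), lie outside the class (2) and would need a different argument.
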